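# Sharp Bounds on the Expected Robustness of Graph Convolutional Networks Under Node Feature Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected vulnerability of a Graph Convolutional Network (GCN) is the probability that a uniformly drawn feature perturbation moves its output by more than a threshold. Abbahaddou et al. (2024) bounded it by a worst-case displacement divided by that threshold, which is below one only when the vulnerability is zero. In this work, we determine the smallest threshold that can be certified from the graph, the widths and the weight norms. For the $\ell_1$ and $\ell_\infty$ norms of their theorem, the answer is sharp up to universal constants on every graph, at every depth, and at every failure probability up to $e^{-2}$. We also give two-sided bounds for all other $\ell_p$ norms. On a $D$-regular graph with $K$ features, first hidden width $r\le K$ and $p\le2$, the typical threshold improves by a factor of order $\sqrt{KD/r}$, and the vulnerability has a Gaussian tail above it. For ReLU networks, further layers cannot improve this factor. For smooth activations and small budgets, they can.

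## 1 Introduction

Message passing models such as GCNs (Kipf & Welling, 2017) and Graph Isomorphism Networks (GINs) (Xu et al., 2019) are standard tools for learning on graphs. Their predictions can change under small modifications of the node features, so guarantees on their stability are of interest. Abbahaddou et al. (2024) proposed to measure this stability on average over a neighborhood of the input. Their main theorem bounds the resulting *expected vulnerability* of a GCN by a product of weight norms and a sum of normalized walks.

That theorem applies Markov's inequality to a deterministic Lipschitz estimate. It therefore does not see that random perturbations cancel when they are summed over neighbors and over channels. The difficulty is to decide how much of this cancellation survives the non-linear layers.

In this work, we answer that question graph by graph. We contribute **(i)** closed-form upper bounds with exponential tails, for every $\ell_p$ norm, **(ii)** lower bounds, attained by ReLU networks, whose constants do not depend on the graph, the depth, the widths or the confidence level, **(iii)** for $p=1$ and $p=\infty$, an explicit network that is the least robust in its class up to a constant, on all graphs and at all these levels at once, and **(iv)** a Euclidean certificate with small constants, together with a stronger version for smooth activations.

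## 2 Related Work

The closest result is Theorem 4.1 of Abbahaddou et al. (2024), which reappears in Abbahaddou (2026, Theorem 5.4.1). The same notion of *expected robustness* has been used to study noise injection and initialization (Ennadir et al., 2024a;b). *Lipschitz constants* with respect to node features are controlled by Arghal et al. (2022) and, tightly, by Juvina et al. (2024). These describe the worst direction of perturbation. Deberaldini Netto et al. (2026) prove high-probability bounds under Gaussian feature noise, in which the feature term is a Lipschitz constant times the full norm of the noise. Gao et al. (2021) and Zhang et al. (2025) give probabilistic analyses of edge perturbations.

The *cancellation of random noise* is known in more linear settings. Fawzi et al. (2016) and Franceschi et al. (2018) quantify the gain from the input dimension for linear classifiers and for nearly flat decision boundaries. Liu et al. (2022) bound noise after linear aggregation, and Baranwal et al. (2023) study the variance reduction of graph convolutions on block models. We make no flatness assumption and use no graph model.

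Our *probabilistic tools* are classical. The functional $T_t$ below is modeled on the moment formulas of Hitczenko (1993) and Gluskin & Kwapień (1995). Splitting a norm into a mean and a one-dimensional deviation follows the comparison of weak and strong moments (Latała & Wojtaszczyk, 2008). Concentration on $\ell_p$ balls is due to Gromov & Milman (1987) and, uniformly for $1\le p\le2$, to Arias-de-Reyna & Villa (2000) and Schechtman (2000). We prove the version we need in order to have explicit constants.

## 3 Expected Robustness and the Critical Threshold

Fix a graph on $n$ nodes with normalized adjacency matrix $\tilde A_{uv}=A_{uv}/\sqrt{D_uD_v}$, where the degrees $D_u$ count any self-loops. Our theorems use only that $\tilde A$ is symmetric, entrywise nonnegative and has no zero row. A GCN computes $f(X)=h^{(L)}$ from

$$h^{(0)}=X\in\mathbb R^{n\times K},\qquad h^{(\ell)}=\phi^{(\ell)}\big(\tilde Ah^{(\ell-1)}W^{(\ell)}\big),$$

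where each $\phi^{(\ell)}$ acts entrywise and is 1-Lipschitz. Fix $p\in[1,\infty]$, widths $K_0=K,K_1,\dots,K_L$ and numbers $\Lambda_\ell>0$. Let $\mathcal F$ be the class of GCNs with these widths and with

$$\|W^{(\ell)}\|_{p\to p}:=\max_{\|x\|_p\le1}\|xW^{(\ell)}\|_p\le\Lambda_\ell .$$

We put $\Lambda=\prod_\ell\Lambda_\ell$ and $q=\max(p,2)$, and write $p',q'$ for the conjugate exponents.

As in Section 5 of Abbahaddou et al. (2024), the perturbation $Z$ is uniform on the ball $\{\max_u\|Z_u\|_p\le\epsilon\}$, where $Z_u$ is the row of node $u$. The output change $\Delta=f(X+Z)-f(X)$ is measured by

$$d_1(\Delta)=\sum_u\|\Delta_u\|_p\qquad\text{or}\qquad d_\infty(\Delta)=\max_u\|\Delta_u\|_p .$$

The expected vulnerability at threshold $\sigma$ is $Adv_\epsilon[f]=\mathbb P[d(\Delta)>\sigma]$, where $X$ is drawn from the data distribution independently of $Z$.

**Definition 3.1 (Critical Threshold).** Let $\sigma_t(f,X;d)$ be the least $\sigma\ge0$ with $\mathbb P_Z[d(\Delta)>\sigma]\le e^{-t}$. The critical threshold is
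$$\sigma_t^*(d)=\sup_{f\in\mathcal F,\ X}\sigma_t(f,X;d).$$

Thus $Adv_\epsilon[f]\le e^{-t}$ holds for all $f\in\mathcal F$ and all feature distributions if and only if $\sigma\ge\sigma_t^*(d)$.

**Relation to the Earlier Bound.** Let $a_u$ be row $u$ of $\tilde A^L$, and let $\hat w_u=\|a_u\|_1$ be the sum of normalized walks from $u$. (We count walks with $L$ edges, as the earlier proof does.) The theorem of Abbahaddou et al. (2024) states, for $p=1$ and $p=\infty$ respectively, that

$$Adv_\epsilon[f]\le\frac{\epsilon\Lambda\sum_u\hat w_u}{\sigma}\ \text{ for }d_1,\qquad Adv_\epsilon[f]\le\frac{\epsilon\Lambda\max_u\hat w_u}{\sigma}\ \text{ for }d_\infty. \tag{1}$$

Its proof works for any $p$ and shows that $\|\Delta_u\|_p\le\epsilon\Lambda\hat w_u$ for every $Z$ in the ball. Hence (1) is below one only when $Adv_\epsilon[f]=0$. The best threshold that this argument certifies is the numerator in (1), whatever the value of $t$.

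## 4 Sharp Bounds for Message Passing Neural Networks

### 4.1 On the Critical Threshold of Graph Convolutional Networks

Two quantities replace the walk sum. The first describes the *typical* displacement of a node. Define

$$s_v=\|\tilde A_v\|_2,\qquad \bar w_u=\sum_v(\tilde A^{L-1})_{uv}\,s_v .$$

Here one step of the walk is summed in $\ell_2$ and the others in $\ell_1$. By the triangle inequality, $\|a_u\|_2\le\bar w_u\le\hat w_u$.

The second describes *fluctuations*. For $a\in\mathbb R^n_{\ge0}$ with decreasing rearrangement $a^*$, let

$$T_t(a)=\sum_{i\le t/K}a_i^*+\Big(\frac tK\Big)^{1/q}\Big(\sum_{t/K<i\le t}(a_i^*)^{q'}\Big)^{1/q'}+\frac{\sqrt t}{K^{1/q}}\Big(\sum_{i>t}(a_i^*)^2\Big)^{1/2}. \tag{2}$$

Hölder's inequality, applied to each of the three terms, gives

$$T_t(a)\le\sqrt{3t}\,K^{-1/q}\|a\|_2. \tag{3}$$

Finally, let $r=\min(K,K_1)$ and $m=\min(K_0,\dots,K_L)$, and set

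$$\mu_u=\begin{cases}(r/K)^{1/q}\,\bar w_u,&p<\infty,\\ \bar w_u+T_{2+\log m}(a_u),&p=\infty,\end{cases}\qquad C_p=\begin{cases}\sqrt q,&p<\infty,\\ 12,&p=\infty.\end{cases}$$

**Theorem 4.1.** *There is a universal constant $c>0$ such that the following holds for every graph, depth and choice of widths, every $p\in[1,\infty]$ and every $t\ge2$.*

- *For the distance $d_1$,*
$$c\Big[\sum_u\mu_u+T_t(\hat w)\Big]\ \le\ \frac{\sigma^*_t(d_1)}{\epsilon\Lambda}\ \le\ C_p\sum_u\mu_u+12\,T_t(\hat w).$$
- *For the distance $d_\infty$,*
$$c\max_u\big[\mu_u+T_t(a_u)\big]\ \le\ \frac{\sigma^*_t(d_\infty)}{\epsilon\Lambda}\ \le\ \max_u\Big[C_p\,\mu_u+12\sqrt{1+\tfrac{\log n}{t}}\;T_t(a_u)\Big].$$

*The lower bounds are attained at $X=0$ by ReLU networks with nonnegative weights.*

For $d_1$, the two sides agree up to a factor $O(C_p)$, which is universal for $p\in[1,2]\cup\{\infty\}$. For $d_\infty$, the same is true when $t\ge\log n$. It is also true for all $t\ge2$ when $p<\infty$ and $r^{2/q}\ge\log n$, because (3) then gives $\sqrt{(\log n)/t}\;T_t(a_u)\le\sqrt3\,\mu_u$. Theorem 5.1 covers the remaining levels for $p=1$ and $p=\infty$.

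For $t\ge nK$ we have $T_t(a)=\|a\|_1$. The walk sums in (1) are thus the endpoint of Theorem 4.1, at failure probability $e^{-nK}$.

The form of $\mu_u$ shows that *only the first layer is guaranteed to average the noise away*. It supplies the factor $s_v$ and, for finite $p$, the factor $(r/K)^{1/q}$. A ReLU can turn the remaining noise into a positive bias, which later sums over neighbors or channels do not cancel. Theorem 4.1 is proved in Appendices B and C.

In the Euclidean case, the upper bound has small constants and can use the actual first-layer weights.

**Theorem 4.2.** *Let $p=2$, $f\in\mathcal F$ and $\kappa=\|W^{(1)}\|_F/(\Lambda_1\sqrt K)\le\sqrt{r/K}$. Then $Adv_\epsilon[f]\le\gamma$, where*

- *for $d_1$:* $\ \displaystyle\gamma=\exp\Big(-\frac{K}{2\|\hat w\|_2^2}\Big(\frac{\sigma}{\epsilon\Lambda}-\sum_u\kappa\bar w_u\Big)_+^2\Big)$,
- *for $d_\infty$:* $\ \displaystyle\gamma=\sum_u\exp\Big(-\frac{K}{2\|a_u\|_2^2}\Big(\frac{\sigma}{\epsilon\Lambda}-\kappa\bar w_u\Big)_+^2\Big)$.

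*With $K$ and $\kappa$ replaced by $1$, both bounds hold for any perturbation whose rows are independent, centered and of Euclidean norm at most $\epsilon$.*

The graph terms of the $d_1$ certificate take $O(L)$ sparse matrix-vector products to compute. The proof is in Appendix D.

### 4.2 On the Extension to Graph Isomorphism Networks

A GIN with one weight matrix per layer and self-weight one is the case $\tilde A=A+I$. All our theorems therefore apply to it, including the lower bounds, with no boundedness assumption on $X$. If every closed neighborhood has $D$ nodes, then $\hat w_u=D^L$, whereas $\bar w_u=D^{L-1/2}$.

### 4.3 Improving Robustness With Smooth Activations

The orthonormalization of Abbahaddou et al. (2024) controls $\Lambda$. Theorem 4.2 identifies a second design parameter, the Frobenius norm of the first layer. A third is the activation function, since the bias behind our lower bound comes from the kink of the ReLU.

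**Theorem 4.3.** *Let $p=2$, and suppose that every activation has a $\beta$-Lipschitz derivative. For uniform perturbations, Theorem 4.2 then holds with $\kappa\bar w_u$ replaced by*

$$\nu_u=\kappa\|a_u\|_2+\frac{\beta\epsilon\kappa^2}{2}\sum_{\ell=1}^L\Lambda_1\cdots\Lambda_\ell\sum_v(\tilde A^{L-\ell})_{uv}\,\|(\tilde A^\ell)_v\|_2^2 .$$

As $\epsilon\to0$, $\nu_u$ tends to $\kappa\|a_u\|_2$, so all $L$ aggregation steps average the noise. On a $D$-regular graph with no cycles of length at most $2L$ other than self-loops, $\|a_u\|_2=O_L(D^{-L/2})$, while $\bar w_u=D^{-1/2}$ at every depth. The proof is in Appendix D.

## 5 Estimation of the Critical Threshold

Definition 3.1 involves a supremum over all networks. For the two norms in (1), one network suffices.

Let $f^\star\in\mathcal F$ be the ReLU network whose $\ell$-th weight matrix is $\Lambda_\ell$ times the following map, with all unspecified weights equal to zero.

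- **For $p<\infty$.** Let $k=\lfloor K/r\rfloor$ if $p\le2$, and $k=1$ otherwise. Fix $r$ disjoint blocks of $k$ input coordinates. Channel $j\le r$ of the first layer is $k^{-1/p'}$ times the sum over block $j$. The first channel of the second layer, if there is one, is $r^{-1/p'}$ times the sum of these $r$ channels. Later layers copy the first channel.
- **For $p=\infty$.** Every layer copies the first $m$ channels.

Each of these maps has norm at most one, by Hölder's inequality.

**Theorem 5.1.** *Let $p\in\{1,\infty\}$. Let $d(\Delta)=\|(\|\Delta_u\|_p)_u\|_E$, where $\|\cdot\|_E$ is any norm on $\mathbb R^n$ that is monotone on nonnegative vectors. For every graph and every $t\ge2$,*

$$\sigma_t(f^\star,0;d)\ \le\ \sigma_t^*(d)\ \le\ 115\,\sigma_t(f^\star,0;d).$$

This includes $d_1$ and $d_\infty$. The weights of $f^\star$ do not depend on the graph, on $t$ or on $E$. The critical threshold of the whole class can therefore be estimated, up to a constant, by sampling perturbations of $f^\star$ and taking a quantile. The proof is in Appendix E.

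## 6 Comparison on Examples

**Regular Graphs.** If all degrees equal $D$, then $\hat w_u=1$ and $\bar w_u=D^{-1/2}$. For $1\le p\le2$, Theorem 4.1 gives, up to universal constants and at every depth,

$$\sigma_t^*(d_1)\asymp\epsilon\Lambda n\cdot\min\Big\{1,\ \sqrt{\frac r{KD}}+\sqrt{\frac t{nK}}\Big\}.$$

The argument behind (1) gives only $\epsilon\Lambda n$. That bound was read as saying that denser graphs are more vulnerable. Among regular graphs, under uniform perturbations, the order of the critical threshold decreases with the degree.

**Arbitrary Graphs.** Let $D_h$ be the harmonic mean of the degrees. We have $\|\tilde A\|_{2\to2}\le1$, and $\|s\|_2^2=\sum_{u,v}A_{uv}/(D_uD_v)\le\sum_u1/D_u$ by the AM-GM inequality. Hence $\|\hat w\|_2\le\sqrt n$ and $\sum_u\bar w_u\le n/\sqrt{D_h}$. For $p=2$, Theorem 4.2 yields

$$\sigma_t^*(d_1)\le\epsilon\Lambda n\Big(\sqrt{\frac r{KD_h}}+\sqrt{\frac{2t}{nK}}\Big).$$

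Take a 5-regular graph with the dimensions of Cora, $n=2708$ and $K=1433$, and let $r=16$. At $\sigma=0.051\,\epsilon\Lambda n$ we obtain $Adv_\epsilon[f]\le10^{-9}$, while the right-hand side of (1) exceeds $19$.

## 7 Conclusion

For the $\ell_1$ and $\ell_\infty$ norms, we have determined the critical threshold of GCNs up to universal constants, on every graph and for every architecture. For the summed distance, the same holds for all $1\le p\le2$. Two gaps remain for other norms: a factor $\sqrt p$ when $2<p<\infty$, and a factor $O(\sqrt{\log n})$ for $d_\infty$ when $1<p<\infty$ and both $t$ and $r^{2/q}$ are below $\log n$. Our guarantees concern random perturbations, not an adversary who chooses $Z$. Our lower bounds concern the class $\mathcal F$, so a particular trained network on particular features may be more robust.

# Appendix

## A Notation and Standard Inequalities

Write $Z=\epsilon U$. The rows of $U$ are independent copies of a vector $V$ that is uniform on the unit ball of $\ell_p^K$. The signs of the entries of $U$ are independent and uniform, and are independent of the absolute values. We put

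$$Y=\tilde AU,\qquad B=\tilde A^{L-1},\qquad W=W^{(1)}/\Lambda_1,\qquad\tau=\|V_1\|_{L^2}.$$

The row $Y_v$ is centered, with covariance $\tau^2s_v^2I$. Absolute values and inequalities between matrices are entrywise, and $\odot$ is the entrywise product. The letter $c$ denotes positive universal constants. We use the following facts.

**(F1)** A symmetric log-concave real variable $S$ satisfies $\mathbb ES^2\le2(\mathbb E|S|)^2$ (Barlow et al., 1963). This applies to every linear form in $U$.

**(F2)** If $N$ is a seminorm and $\theta=\mathbb P[N(U)\le\sigma]>1/2$, then $\mathbb P[N(U)>x\sigma]\le\big(\frac{1-\theta}\theta\big)^{(1+x)/2}$ for all $x\ge1$ (Borell, 1974).

**(F3)** For independent signs $\xi_i$, coefficients $b_i\ge0$ and $t\ge2$, the inequalities of Hitczenko (1993) and Khintchine give
$$c\Big[\sum_{i\le t}b_i^*+\sqrt t\Big(\sum_{i>t}(b_i^*)^2\Big)^{1/2}\Big]\le\Big\|\sum_ib_i\xi_i\Big\|_{L^t}\le\sqrt t\,\|b\|_2 .$$
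The bracket is at least $\langle b,x\rangle$ whenever $\|x\|_\infty\le1$ and $\|x\|_2^2\le t$.

**(F4)** Let $\Phi$ be 1-Lipschitz for the Euclidean norm, and let $\lambda\ge0$. Then $\log\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}$ is at most (Ledoux, 2001):

- (a) $\lambda^2/2$, under a law with a log-concave density relative to the standard Gaussian;
- (b) $\lambda^2/(2K)$, under the uniform law on the unit sphere of $\mathbb R^{K+2}$;
- (c) $2\lambda^2$, under the uniform law on $\{\pm1\}^K$, if $\Phi$ is convex.

For finite $p$, the identity $\mathbb P[\|V\|_p\le x]=x^K$ gives $\mathbb E|V_1|^p=1/(K+p)$. Together with (F1) and $(1+p)^{1/p}\le2$, this yields

$$\tfrac12K^{-1/p}\le\tau\le\sqrt2\,K^{-1/p}\qquad(1\le p\le2). \tag{4}$$

## B Proof of Theorem 4.1: Upper Bounds

We dominate the output change by a seminorm of the noise, and then bound the fluctuations and the mean of that seminorm.

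**Lemma B.1.** *For every $f\in\mathcal F$ and every $X$, we have $\|\Delta_u\|_p\le\epsilon\Lambda F_u(U)$, where*

$$F_u=\sum_vB_{uv}\|Y_vW\|_p\quad(p<\infty),\qquad F_u=\max_{j\le m}\,(B|Y|M)_{uj}\quad(p=\infty).$$

*Here $M$ is a nonnegative $K\times m$ matrix, depending only on $f$, whose column sums are at most one. In both cases $F_u$ is a seminorm and $F_u(U)\le\sum_za_{uz}\|U_z\|_p$.*

*Proof.* Let $\Delta^{(\ell)}$ be the change in $h^{(\ell)}$. Since the activations are 1-Lipschitz,

$$|\Delta^{(1)}|\le\epsilon|YW^{(1)}|,\qquad|\Delta^{(\ell)}|\le|\tilde A\Delta^{(\ell-1)}W^{(\ell)}|.$$

For $p<\infty$, take row norms and iterate.

For $p=\infty$, iterate entrywise to get $|\Delta|\le\epsilon B|Y||W^{(1)}|\cdots|W^{(L)}|$. The norm $\|\cdot\|_{\infty\to\infty}$ is the largest absolute column sum, so it is unchanged by taking absolute values. Choose $\ell$ with $K_\ell=m$, and let $M=\prod_{i\le\ell}|W^{(i)}|/\Lambda_i$, with $M=I$ if $\ell=0$. Bound the remaining factors by their norms.

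The last assertion follows from the triangle inequality and $B\tilde A=\tilde A^L$. ∎

**Lemma B.2.** *Let $h:\mathbb R^K\to\mathbb R$ be convex and 1-Lipschitz for $\|\cdot\|_p$. For $\lambda\ge0$ and $y=4\lambda K^{-1/q}$,*

$$\psi(\lambda):=\log\mathbb Ee^{\lambda(h(V)-\mathbb Eh(V))}\le2\min\{\lambda,\ y^{q'},\ y^2\}.$$

*Proof.* The values of $h(V)$ lie in an interval of length 2. Hence $\psi(\lambda)\le2\lambda$, and $\psi(\lambda)\le\lambda^2/2$ by Hoeffding's lemma. This settles $p=\infty$.

*Case $2\le p<\infty$.* We adapt the midpoint argument of Arias-de-Reyna et al. (1998). Let $R(x)=(1-\|x\|_p^p)^{1/p}$. For $x,x'$ in the ball, Clarkson's inequality gives

$$\tfrac12\big(h(x)-h(x')\big)\le\big\|\tfrac{x-x'}2\big\|_p\le R\big(\tfrac{x+x'}2\big).$$

The Prékopa–Leindler inequality then yields $\psi(\lambda)+\psi(-\lambda)\le2\log\mathbb Ee^{\lambda R(V)}$.

We have $\mathbb P[R(V)>x]=(1-x^p)^{K/p}\le e^{-Kx^p/p}$. So $Q=KR(V)^p/p$ is stochastically dominated by a standard exponential variable, and $\mathbb Ee^{Q/4}\le4/3$. By Young's inequality, $4\lambda R(V)\le Q+y^{p'}$. Therefore

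$$\psi(\lambda)+\psi(-\lambda)\le2\log\tfrac43+\tfrac12y^{p'}. \tag{5}$$

Both terms on the left are nonnegative. For $y\ge1$ this gives $\psi(\lambda)\le2y^{p'}\le2y^2$.

For $y\le1$, let $S=K^{1/p}(h(V)-\mathbb Eh(V))/4$. By (5) at $y=1$, we have $\mathbb Ee^S\,\mathbb Ee^{-S}\le3$. Both factors are at least one, so their sum is at most 4. Since $e^{yS}\le1+yS+y^2(e^S+e^{-S}-2)$, we get $\psi(\lambda)\le2y^2\le2y^{p'}$.

*Case $1\le p<2$.* Write $V=\xi\odot|V|$, and let $\bar h(x)=\mathbb Eh(x\odot|V|)$. This function is convex, and

$$|\bar h(x)-\bar h(x')|\le K^{-1/p}\|x-x'\|_p\le K^{-1/2}\|x-x'\|_2 .$$

By (F4c), $\log\mathbb Ee^{\lambda(\bar h(\xi)-\mathbb E\bar h(\xi))}\le2\lambda^2/K$.

Now fix $\xi$, and consider the nonnegative unit vector

$$\omega=\big(|V_1|^{p/2},\dots,|V_K|^{p/2},(1-\|V\|_p^p)^{1/2}\big).$$

Its squared entries are Dirichlet distributed with parameters $(\alpha_j)=(1/p,\dots,1/p,1)$, by a change of variables (cf. Barthe et al., 2005). We may thus write $\omega=\eta/\|\eta\|_2$, where the $\eta_j>0$ are independent with densities proportional to $x^{2\alpha_j-1}e^{-x^2/2}$, and $\|\eta\|_2$ is independent of $\omega$. Since $2\alpha_j\ge1$, (F4a) applies to $\eta$. In particular $\operatorname{Var}\|\eta\|_2\le1$, so $\rho=\mathbb E\|\eta\|_2$ satisfies $\rho^2\ge2K/p+1\ge K$.

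The map $\omega\mapsto(\omega_j^{2/p})_j$ is 2-Lipschitz from the nonnegative part of the Euclidean unit ball to $\ell_p$. Indeed, by Hölder's inequality its derivative has norm at most $\frac2p\|\omega\|_2^{2/p-1}$. Hence $H(\omega)=h(\xi\odot|V|)-\bar h(\xi)$ is centered and 2-Lipschitz. Nonnegative unit vectors are at distance at most $\sqrt2$, so $|H|\le2\sqrt2$. For $\rho_1\ge\rho_2\ge0$,

$$|\rho_1H(\omega)-\rho_2H(\omega')|\le2\sqrt2(\rho_1-\rho_2)+2\sqrt{\rho_1\rho_2}\,\|\omega-\omega'\|_2\le\sqrt{12}\,\|\rho_1\omega-\rho_2\omega'\|_2 .$$

So $\Phi(\eta)=\|\eta\|_2H(\omega)$ is centered and $\sqrt{12}$-Lipschitz. Jensen's inequality in $\|\eta\|_2$ and (F4a) give

$$\mathbb Ee^{\lambda H}\le\mathbb Ee^{\lambda\Phi/\rho}\le e^{6\lambda^2/K}.$$

Combining the two steps, $\psi(\lambda)\le8\lambda^2/K\le2y^2$. Here $q'=2$, so this is the claim. ∎

**Lemma B.3.** *Let $F$ be a seminorm with $F(U)\le\sum_za_z\|U_z\|_p$, where $a\ge0$ and $a\neq0$. Let $t>0$, $\alpha\ge1$ and $\lambda=\sqrt\alpha\,t/(4T_t(a))$. Then*

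$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le2\alpha t\qquad\text{and}\qquad\mathbb P\big[F>\mathbb EF+12\sqrt\alpha\,T_t(a)\big]\le e^{-\alpha t}.$$

*Proof.* Reveal the rows one at a time. Given the past, the $z$-th martingale increment of $F$ is a centered, convex, $a_z$-Lipschitz function of $U_z$.

Write $T=T_t(a)=T^{(1)}+T^{(2)}+T^{(3)}$ for the three terms of (2). On the three corresponding sets of indices, use the three bounds of Lemma B.2 in order. The logarithmic moment generating function is then at most

$$2\lambda T^{(1)}+2\big(4\lambda t^{-1/q}T^{(2)}\big)^{q'}+2\big(4\lambda t^{-1/2}T^{(3)}\big)^2 .$$

Since $1\le q'\le2$, the $i$-th summand is at most $2\alpha t\,T^{(i)}/T$. This proves the first claim. The second follows from Markov's inequality, because $12\sqrt\alpha\,T\lambda=3\alpha t$. ∎

**Lemma B.4.** *The seminorms of Lemma B.1 satisfy $\mathbb EF_u\le C_p\mu_u$.*

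*Proof. Case $p\le2$.* Let $P$ be the orthogonal projection onto the column space of $W$. It has rank at most $r$, and $W=PW$. By (4),

$$\mathbb E\|Y_vW\|_p\le\mathbb E\|Y_vP\|_p\le K^{1/p-1/2}\,\mathbb E\|Y_vP\|_2\le K^{1/p-1/2}\sqrt r\,\tau s_v\le\sqrt{2r/K}\,s_v .$$

Summing against $B_{uv}$ gives the claim.

*Case $2<p<\infty$.* Each column $w$ of $W$ satisfies $\|w\|_2\le\|w\|_{p'}\le1$. Khintchine's inequality for the signs of $U$, followed by the triangle inequality in $L^{p/2}$, gives

$$\|\langle Y_v,w\rangle\|_{L^p}\le\sqrt p\,s_v\|V_1\|_{L^p}\le\sqrt p\,s_vK^{-1/p}.$$

Hence $\mathbb E\|Y_vW\|_p\le\sqrt p\,(K_1/K)^{1/p}s_v$. The same estimate for the identity matrix gives $\mathbb E\|Y_vW\|_p\le\mathbb E\|Y_v\|_p\le\sqrt p\,s_v$. Take the smaller bound and sum against $B_{uv}$.

*Case $p=\infty$.* Each $F_{uj}=(B|Y|M)_{uj}$ has mean at most $\bar w_u$, and satisfies the hypothesis of Lemma B.3 with $a=a_u$. Apply that lemma with $t_0=2+\log m$ and $\alpha=1$. Bounding the maximum of the exponentials by their sum gives

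$$\mathbb E\max_{j\le m}(F_{uj}-\mathbb EF_{uj})\le\frac{\log m+2t_0}\lambda\le12\,T_{t_0}(a_u).\qquad∎$$

*Proof of the upper bounds.* For $d_1$, apply Lemma B.3 with $\alpha=1$ to $F=\sum_uF_u$. Its coefficient vector is $\sum_ua_u=\hat w$, by the symmetry of $\tilde A$. For $d_\infty$, apply the lemma to each $F_u$ with $\alpha=1+(\log n)/t$, and take a union bound. In both cases, Lemma B.4 bounds the means and Lemma B.1 transfers the estimate to $f$. ∎

## C Proof of Theorem 4.1: Lower Bounds

**Lemma C.1.** *Let $N$ be a seminorm and $H$ a nonnegative function with $N(U)\le H(U)+H(-U)$. If $t\ge2$ and $\mathbb P[H(U)>\sigma]\le e^{-t}$, then $\|N\|_{L^t}\le14\sigma$.*

*Proof.* We may assume $\sigma>0$. By symmetry, $\theta=\mathbb P[N\le2\sigma]\ge1-2e^{-t}$, so $(1-\theta)/\theta\le2/(e^t-2)\le e^{-t/3}$. By (F2), $\mathbb P[N>2\sigma x]\le e^{-tx/6}$ for $x\ge1$. Integrating,

$$\mathbb E\big(N/(2\sigma)\big)^t\le1+\Gamma(t+1)(6/t)^t\le1+6^t\le7^t.\qquad∎$$

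Let $f\in\mathcal F$ be a ReLU network with nonnegative weights, and put $W'=\prod_{\ell\ge2}W^{(\ell)}/\Lambda_\ell$. Every ReLU after the first acts as the identity. Hence $f(0)=0$ and

$$f(\epsilon U)=\epsilon\Lambda B(YW)_+W',\qquad f(\epsilon U)+f(-\epsilon U)=\epsilon\Lambda B|YW|W'.$$

Let $d$ be a seminorm on outputs that is monotone in the absolute values of the entries. Then $N_f(U)=d(B|YW|W')$ is a seminorm, and Lemma C.1 gives

$$\sigma_t(f,0;d)\ge\frac{\epsilon\Lambda}{14}\|N_f\|_{L^t}. \tag{6}$$

**Lemma C.2.** *Let $w=K^{-1/p'}(1,\dots,1)$ if $p\le2$, and $w=(1,0,\dots,0)$ otherwise. For $a\ge0$ and $t\ge2$, the sum $S=\sum_za_z\langle U_z,w\rangle$ satisfies $\|S\|_{L^t}\ge c\,T_t(a)$. Moreover, $\tau\ge cK^{-1/p}$ for every $p$.*

*Proof.* For $p=\infty$ we have $\tau=1/\sqrt3$. Averaging over absolute values gives $\|S\|_{L^t}\ge\frac12\|\sum_za_z\xi_z\|_{L^t}$, and the bracket in (F3) is exactly $T_t(a)$.

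Let $p<\infty$. We first prove two claims.

- (a) $\mathbb E|\langle V,w\rangle|\ge cK^{-1/q}$.
- (b) $\|S\|_{L^t}\ge c\langle a,x\rangle$ for every $x\in[0,1]^n$ that has at most $t$ nonzero entries and satisfies $K\sum_zx_z^q\le t$.

*Case $p\le2$.* Claim (a) follows from (F1) and (4), since $\|w\|_2=K^{1/p-1/2}$. The same facts give $\mathbb E|V_1|\ge cK^{-1/p}$. Averaging over absolute values,

$$\|S\|_{L^t}\ge\frac cK\Big\|\sum_z\sum_{j\le K}a_z\xi_{zj}\Big\|_{L^t}.$$

Claim (b) follows from (F3), with the test vector $x_{zj}=x_z$.

*Case $2<p<\infty$.* The density $g$ of $V_1$ is proportional to $(1-|y|^p)^{(K-1)/p}$ on $[-1,1]$. The integral of this function is at most $4K^{-1/p}$. This is clear for $K=1$, and for $K\ge2$ the integral is at most

$$\int_{\mathbb R}e^{-K|y|^p/(2p)}dy=2\Gamma(1+1/p)(2p/K)^{1/p}\le4K^{-1/p}.$$

Hence $g(y)\ge\frac14K^{1/p}e^{-Ky^p}$ on $[0,\frac12]$. For $x\in[0,1]$, put $x'=\max(x,K^{-1/p})$ and integrate over $[x'/4,x'/2]$ to get

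$$\mathbb P[V_1\ge x/4]\ge\tfrac1{16}e^{-(1+Kx^p)/4}\ge e^{-4-Kx^p}.$$

Taking $x=K^{-1/p}$ proves (a). For (b), let $\mathcal E$ be the event that $U_{z1}\ge x_z/4$ for all $z$ in the support of $x$. Then $\mathbb P[\mathcal E]\ge e^{-5t}$. The other rows are centered and independent of $\mathcal E$, so

$$\|S\|_{L^t}\ge\mathbb P[\mathcal E]^{1/t}\,\mathbb E[S\mid\mathcal E]\ge e^{-5}\langle a,x\rangle/4 .$$

*Conclusion.* The bound on $\tau$ is (4) for $p\le2$, and follows from (a) for $p>2$. Sort $a$ decreasingly, and let $I_1,I_2,I_3$ be the index sets of the three terms $T^{(1)},T^{(2)},T^{(3)}$ of (2).

Claim (b), with $x$ the indicator of $I_1$, gives $\|S\|_{L^t}\ge cT^{(1)}$.

If $T^{(2)}>0$, let $x_i=(t/K)^{1/q}(a_i/\|a_{I_2}\|_{q'})^{q'-1}$ on $I_2$, and $x_i=0$ elsewhere. Then $\sum_ix_i^q=t/K$ and $\langle a,x\rangle=T^{(2)}$. Entries $x_i>1$ can occur only if $t>K$, and in that case

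$$\sum_{i:\,x_i>1}a_ix_i\le\frac tK\max_{i\in I_2}a_i\le2T^{(1)}.$$

Claim (b), applied to the other entries, gives $\|S\|_{L^t}\ge c(T^{(2)}-2T^{(1)})$.

Finally, averaging over the values $|\langle U_z,w\rangle|$ and using (a) and (F3) gives $\|S\|_{L^t}\ge cK^{-1/q}\|\sum_za_z\xi_z\|_{L^t}\ge cT^{(3)}$. These three estimates prove the lemma. ∎

*Proof of the lower bounds.* Let $d(\Delta)=\sum_ub_u\|\Delta_u\|_p$ with $b\ge0$, and put $a=\sum_ub_ua_u$. We exhibit one network with $\|N_f\|_{L^t}\ge cT_t(a)$, and one with $\mathbb EN_f\ge c\sum_ub_u\mu_u$. By (6), the choice $b=(1,\dots,1)$ then proves the bound for $d_1$. Taking $b$ to be the indicator of a single node proves the bound for $d_\infty$.

*The fluctuation term.* Let the only nonzero column of $W$ be the vector $w$ of Lemma C.2, which has $\|w\|_{p'}=1$. Let later layers copy this channel. Then

$$N_f=\sum_{u,v}b_uB_{uv}|\langle Y_v,w\rangle|\ge\Big|\sum_za_z\langle U_z,w\rangle\Big|,$$

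and Lemma C.2 applies.

*The typical term for $p<\infty$.* Take the network $f^\star$ of Section 5. For $j\le r$, (F1) and Lemma C.2 give

$$\mathbb E|(YW)_{vj}|\ge\tau s_vk^{1/p-1/2}/\sqrt2\ge c\,r^{-1/p}(r/K)^{1/q}s_v ,$$

where we used $k\ge K/(2r)$ when $p\le2$. Row $u$ of $B|YW|W'$ has $\ell_p$ norm at least $r^{-1/p'}\sum_{j\le r}(B|YW|)_{uj}$. This is an equality if $L\ge2$, and Hölder's inequality if $L=1$. The expected norm of the row is therefore at least $c\mu_u$.

*The typical term for $p=\infty$.* For $f^\star$, the norm of row $u$ is $\max_{j\le m}(B|Y|)_{uj}$. By (F1), its mean is at least $\bar w_u/\sqrt6$. It also dominates $\max_{j\le m}|S_j|$, where the sums $S_j=\sum_za_{uz}U_{zj}$ are independent and identically distributed.

Let $x=\mathbb E\max_j|S_j|$ and $\pi=\mathbb P[|S_1|>10x]$. Markov's inequality gives $(1-\pi)^m\ge0.9$, so $\pi\le\log(10/9)/m\le e^{-t_0}$, where $t_0=2+\log m$. Lemma C.1 with $N=H=|S_1|$, together with Lemma C.2, gives

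$$140\,x\ge\|S_1\|_{L^{t_0}}\ge c\,T_{t_0}(a_u).$$

So the expected norm of row $u$ is again at least $c\mu_u$. ∎

## D Proof of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* For $p=2$ we have $\tau^2=1/(K+2)$. Hence $\mathbb E\|Y_vW\|_2\le\tau s_v\|W\|_F\le\kappa s_v$, and $\mathbb EF_u\le\kappa\bar w_u$.

The vector $V$ has the law of the first $K$ coordinates of a uniform point on the unit sphere of $\mathbb R^{K+2}$. Let $F$ be any function that is $a_z$-Lipschitz in the row $U_z$, for each $z$. Applying (F4b) to its martingale increments gives $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\lambda^2\|a\|_2^2/(2K)$. Thus, for $x\ge0$,

$$\mathbb P[F>\mathbb EF+x]\le\exp\Big(-\frac{Kx^2}{2\|a\|_2^2}\Big). \tag{7}$$

For $d_1$, apply (7) to $\sum_uF_u$. For $d_\infty$, apply it to each $F_u$ and take a union bound. Lemma B.1 concludes the uniform case.

For general independent centered rows in the unit ball, $\mathbb E\|Y_v\|_2^2=\sum_z\tilde A_{vz}^2\,\mathbb E\|U_z\|_2^2\le s_v^2$, so $\mathbb EF_u\le\bar w_u$. Hoeffding's lemma, in place of (F4b), gives (7) with $K$ replaced by $1$. ∎

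*Proof of Theorem 4.3.* For a random vector $P$, write $\operatorname{Var}P=\mathbb E\|P-\mathbb EP\|_2^2$. Let $P^{(\ell)}_v$ be the perturbed pre-activation of node $v$ in layer $\ell$. By the recursion in Lemma B.1, replacing the row $U_z$ by $U_z'$ changes each of $P_v^{(\ell)}$ and $\Delta_v^{(\ell)}$ by at most

$$\epsilon\Lambda_1\cdots\Lambda_\ell\,(\tilde A^\ell)_{vz}\,\|(U_z-U_z')W\|_2. \tag{8}$$

For an independent copy $U'_z$, we have $\frac12\mathbb E\|(U_z-U'_z)W\|_2^2\le\kappa^2$. The Efron–Stein inequality, summed over channels, therefore bounds both $\operatorname{Var}P_v^{(\ell)}$ and $\operatorname{Var}\Delta_v^{(\ell)}$ by

$$(\epsilon\kappa\Lambda_1\cdots\Lambda_\ell)^2\,\|(\tilde A^\ell)_v\|_2^2 .$$

For a real variable $S$, Taylor's formula gives $|\mathbb E\phi(S)-\phi(\mathbb ES)|\le\frac\beta2\operatorname{Var}S$. We apply this in each channel, and bound the $\ell_2$ norm of the errors by their $\ell_1$ norm. Since $\phi$ is 1-Lipschitz,

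$$\|\mathbb E\Delta_v^{(\ell)}\|_2\le\Lambda_\ell\sum_z\tilde A_{vz}\|\mathbb E\Delta_z^{(\ell-1)}\|_2+\frac\beta2\operatorname{Var}P_v^{(\ell)} .$$

Unrolling from $\mathbb E\Delta^{(0)}=0$, we obtain

$$\mathbb E\|\Delta_u\|_2\le(\operatorname{Var}\Delta_u)^{1/2}+\|\mathbb E\Delta_u\|_2\le\epsilon\Lambda\nu_u .$$

By (8), the function $\|\Delta_u\|_2/(\epsilon\Lambda)$ is $a_{uz}$-Lipschitz in $U_z$. Inequality (7) does not require convexity, so it applies to these functions and to their sum. ∎

## E Proof of Theorem 5.1

The first inequality holds because $f^\star\in\mathcal F$. For the second, fix $f\in\mathcal F$ and $X$. Let $N=\|(F_u)_u\|_E$, with $F_u$ as in Lemma B.1, and let $N^\star=N_{f^\star}$. It suffices to prove that

$$\|N\|_{L^t}\le3\|N^\star\|_{L^t}. \tag{9}$$

Indeed, Lemma B.1, Markov's inequality and (6) then give

$$\sigma_t(f,X;d)\le e\,\epsilon\Lambda\|N\|_{L^t}\le42e\,\sigma_t(f^\star,0;d),$$

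and $42e<115$. Below we use that the law of $U$ is invariant under permutations and sign changes of its columns.

*Case $p=\infty$.* The quantity $\|N\|_{L^t}$ is convex in $M$. Among nonnegative matrices with column sums at most one, it is therefore maximized when each column is zero or a coordinate vector. For such an $M$, we have $F_u=\max_{j\in J}(B|Y|)_{uj}$ for a set $J$ of at most $m$ coordinates. Permuting the columns of $U$ and enlarging $J$ to $\{1,\dots,m\}$ gives $\|N\|_{L^t}\le\|N^\star\|_{L^t}$.

*Case $p=1$.* The quantity $\|N\|_{L^t}$ is convex in $W$, and the constraint on $W$ is that each row has $\ell_1$ norm at most one. We may thus assume that every row is a signed coordinate vector. By sign invariance, we may take all signs positive. The input coordinates are then partitioned into at most $r$ sets $J$, and

$$\|Y_vW\|_1=\sum_J\Big|\sum_{j\in J}Y_{vj}\Big|.$$

Split each $J$ into $\lceil|J|/k\rceil$ pieces of size at most $k=\lfloor K/r\rfloor$. This can only increase the right-hand side, and it produces at most $r+K/k\le3r$ pieces. Divide them into three families of at most $r$ pieces each. Then $N\le N_1+N_2+N_3$, where $N_i$ is defined like $N$, using only the $i$-th family.

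Fix $i$. After a permutation of the coordinates, the pieces of this family lie in distinct blocks of $f^\star$. So $N_i$ has the law of $N^\star(U\Pi)$, where $\Pi$ sets all columns outside these pieces to zero. Now $U\Pi=\frac12(U+U')$, where $U'$ is obtained from $U$ by changing the signs of those columns. Since $U'$ has the law of $U$ and $N^\star$ is a seminorm, $\|N_i\|_{L^t}\le\|N^\star\|_{L^t}$. Summing over $i$ proves (9). ∎
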